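# Faster Policy Iteration for Stochastic Nonlinear Control via Randomly Perturbed Spectral Dynamics Embedding

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectral dynamics embedding of a nonlinear system with Gaussian noise is normally used to evaluate policies. This paper shows that it can also accelerate policy improvement. We add Laplace noise, scaled to the current error, to the critic's weights before each greedy step. With high probability, the error after $K$ policy evaluations is then $K^{-(1-o(1))K}$, down to the accuracy of the critic. This holds in every state dimension $d$ and for every compact action set, without an action gap or differentiability of the dynamics and reward. The randomness is necessary: any deterministic method that improves policies by greedy steps, with whatever critics it likes, has worst-case error at least $K^{-(2/d+o(1))K}$. Ordinary policy iteration nearly attains that limit. Finally, no randomized method of this type improves on our exponent over the class of all systems with a summable embedding.

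## I. Introduction

Many algorithms for stochastic nonlinear control alternate between evaluating a policy and improving it. Each evaluation solves a linear equation over a continuous state space, so the number of rounds is a basic measure of cost. Policy iteration [3] and natural policy gradient (NPG) with growing step sizes [8]–[10] reach accuracy $\varepsilon$ in $O(\log(1/\varepsilon))$ rounds. Faster quantitative rates are known when the maximizing action depends regularly on the value function. Nonconvex dynamics, bang-bang controls and near-ties between actions can all destroy that regularity.

Ren, Ren, Ma, Li and Dai [1], building on [2], studied systems with additive Gaussian noise. They factor the transition density into features that represent every $Q$-function linearly. Their algorithm, Spectral Dynamics Embedding Control (SDEC), fits a critic in these features and updates the policy by NPG, with an optimization error of order $K^{-1/2}$. That rate is a generic one, which suggests a question: *can the embedding reduce the number of improvement steps, and by how much?*

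**Our contributions.** We answer this question. Write
$$L(\varepsilon)=\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)} .$$

- We introduce Perturbed SDEC (P-SDEC), which acts greedily for a critic whose weights have been randomly perturbed. It needs at most $(1+o(1))L(\varepsilon)$ evaluations in every dimension, and uses $O(\log^d(1/\varepsilon))$ features (Theorem 1).
- Every deterministic method built from greedy steps needs at least $(d/2-o(1))L(\varepsilon)$ rounds on the systems of [1] (Theorem 2). Randomization therefore saves a factor that grows without bound in $d$.
- Ordinary policy iteration needs at most $((d+1)/2+o(1))L(\varepsilon)$ rounds on these systems (Theorem 3), so the deterministic lower bound is nearly tight.
- Over all systems with a summable embedding, every randomized method built from greedy steps needs at least $(1-o(1))L(\varepsilon)$ rounds (Theorem 4). The leading constant of P-SDEC is thus optimal for that class.

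These are statements about $\varepsilon\to0$. The lower-order terms depend on the dimension, noise level and discount, and can be large. We count policy evaluations of a prescribed accuracy, not samples.

### A. Related Work in Dynamic Programming and Reinforcement Learning

Policy iteration is a Newton method and converges quadratically under regularity conditions [4], [5]. For finitely many states, superlinear convergence holds without a uniform rate [6]. Doubly exponential rates are known for entropy-regularized diffusions [7]. The linear rate $\gamma^K$ is optimal for policy mirror descent when the number of states may grow with $K$ [10]. Termination bounds for deterministic [11], [12] and randomized [13], [14] algorithms depend on the numbers of states and actions, which may both be infinite here.

The closest antecedent of our rates is Radzik's analysis of Newton's method for scalar convex equations [15]. It charges each slow step to a decrease in slope.

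Our perturbation, and its multiplicative stability under shifts, come from the follow-the-perturbed-leader method of Kalai and Vempala [16]. Critic weights have been randomized before for exploration [17], and Rust [18] used randomization to approximate the integrals in the Bellman equation. In our setting randomization helps even when all values are computed exactly. The deterministic lower bound uses a resisting oracle in the sense of [19].

## II. Problem Setup and Preliminaries

### A. Stochastic Nonlinear Control as an MDP

As in [1], a *Gaussian system* on $\mathcal S=\mathbb R^d$ is
$$s_{t+1}=f(s_t,a_t)+\sigma Z_t,\qquad Z_t\sim\mathcal N(0,I_d),\qquad \|f\|\le c_f,\tag{1}$$
with reward $|r|\le c_r$ and discount $\gamma\in(0,1)$. The action set $\mathcal A$ is a compact metric space. The maps $f$ and $r$ are measurable in $s$ and continuous in $a$. Continuity serves only to make maxima attained and measurably selectable, and no modulus of continuity enters any bound.

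For a stationary policy $\pi$, let $P^\pi$, $T^\pi$, $V^\pi$ and $Q^\pi$ be its transition operator, Bellman operator and value functions. Let $T$ be the Bellman optimality operator and $\pi^*$ an optimal policy. The action gaps are
$$\Delta(s,a)=V^*(s)-Q^*(s,a),\qquad \Delta^\pi(s)=\mathbb E_{a\sim\pi(\cdot|s)}\Delta(s,a).$$
We call $\pi'$ *$z$-greedy for $\pi$* if $T^{\pi'}V^\pi\ge TV^\pi-z$ at every state.

### B. Summable Spectral Embeddings

The algorithm uses only the following property, which makes sense for a general MDP.

**Assumption 1 (Summable embedding).** There are a probability measure $q$, signed measures $\mu_i$, features $\psi_i(s,a)$ that are measurable in $s$ and continuous in $a$, and a constant $\kappa\ge1$ such that
$$P(\cdot|s,a)=\sum_i\psi_i(s,a)\mu_i,\qquad \sum_i\|\psi_i\|_\infty\le\kappa,\qquad \sum_i|\mu_i|\le q .$$

**Lemma 1 (Gaussian systems).** Fix $\alpha\in(0,1)$. The Mercer embedding of [1], taken with respect to $p_\alpha=\mathcal N(0,\sigma^2\alpha^{-2}I_d)$ and rescaled by a constant, satisfies Assumption 1. One may take $q=\mathcal N(0,2\sigma^2\alpha^{-2}I_d)$ and a $\kappa$ depending only on $(d,c_f/\sigma,\alpha)$. Moreover:

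1. $\sum_{i>m}|\mu_i|(\mathcal S)\le C\exp(-cm^{1/d})$, where $C,c>0$ depend only on $(d,\alpha)$.
2. Let $p(x,\cdot)$ be the density of $\mathcal N(c_fx,\sigma^2I_d)$ relative to $q$. Its gradient and Hessian in $x$ have norm at most $\kappa$ for $\|x\|\le1$.

The proof is in Appendix A. Under Assumption 1,
$$Q^\pi=r+\langle\psi,\theta^\pi\rangle,\qquad \theta_i^\pi=\gamma\int V^\pi d\mu_i .$$
We write $\theta^*=\theta^{\pi^*}$. Define the error, the Bellman residual and a conditioning constant by
$$\mathcal E(\pi)=\int(V^*-V^\pi)\,dq,\qquad \operatorname{res}(\pi)=\int(TV^\pi-V^\pi)\,dq,\qquad \Gamma=\frac{\kappa}{1-\gamma}.$$

**Lemma 2 (Basic estimates).** Under Assumption 1:

(a) $\|\theta^\pi-\theta^*\|_1\le\mathcal E(\pi)$.

(b) $\mathcal E(\pi)\le\Gamma\int\Delta^\pi dq$, and $\operatorname{res}(\pi)\le\mathcal E(\pi)\le\Gamma\operatorname{res}(\pi)$.

(c) If each $\pi_{k+1}$ is $z$-greedy for $\pi_k$, then for $n\ge1$,
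$$\mathcal E(\pi_{k+n})\le\|V^*-V^{\pi_{k+n}}\|_\infty\le\kappa\gamma^n\mathcal E(\pi_k)+\Gamma^2z .$$

These standard estimates (cf. [22]) are proved in Appendix B. By (c), one further greedy step turns a bound on $\mathcal E$ into a bound at every initial state.

## III. Control with a Perturbed Spectral Dynamics Embedding

As in [1], the critic has finitely many features. We pad vectors in $\mathbb R^m$ with zeros, and collect truncation and estimation error in one parameter.

**Assumption 2 (Critic accuracy).** For every policy $\pi$, evaluation returns $\hat\theta^\pi\in\mathbb R^m$ with $\kappa\|\hat\theta^\pi-\theta^\pi\|_1\le\zeta$.

Then $\hat Q^\pi=r+\langle\psi,\hat\theta^\pi\rangle$ is uniformly within $\zeta$ of $Q^\pi$. This is stronger than the on-policy mean-square accuracy analyzed in [1]. By Lemma 1, truncating the exact weights of a Gaussian system achieves it with $m=O(\log^d(1/\zeta))$.

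For $\theta\in\mathbb R^m$, fix a jointly measurable choice
$$\pi_\theta(s)\in\arg\max_a\{r(s,a)+\langle\psi(s,a),\theta\rangle\}.$$
The algorithm has three components.

1. *Error gauge.* A gauge for $\pi$ is any number $\tau(\pi)$ with
$$\mathcal E(\pi)\le\tau(\pi)\le2\Gamma\big(\mathcal E(\pi)+2\zeta\big).\tag{2}$$
For a deterministic policy, Lemma 2(b) shows that one is given by
$$\tau(\pi)=\Gamma\Big(2\zeta+\int\big[\max_a\hat Q^\pi(s,a)-\hat Q^\pi(s,\pi(s))\big]\,q(ds)\Big),$$
because the integral is within $2\zeta$ of $\operatorname{res}(\pi)$. This takes an extra maximization but no extra policy evaluation.

2. *Perturbed improvement.* Independent Laplace noise of scale $\tau(\pi)$ is added to each weight, and the greedy policy for the perturbed critic is evaluated.

3. *Safeguard.* If the trial policy fails to halve the gauge, it is discarded and a fixed number of ordinary greedy steps are taken.

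> **Algorithm 1: Perturbed SDEC (P-SDEC)**
>
> **Data:** a deterministic policy $\pi_0$, $\;N=\lceil\log(8\kappa\Gamma)/(1-\gamma)\rceil$, $\;\omega=32\Gamma^3\zeta$.
>
> For $j=0,1,\dots$:
>
> 1. Set $\tau_j=\tau(\pi_j)$. If $\tau_j\le\omega$, return $\pi_j$.
> 2. Draw a fresh $\xi\in\mathbb R^m$ with density $2^{-m}e^{-\|\xi\|_1}$.
> 3. Evaluate the trial policy $\pi_j'=\pi_\theta$, where $\theta=\hat\theta^{\pi_j}+\tau_j\xi$.
> 4. If $\tau(\pi'_j)\le\tau_j/2$, set $\pi_{j+1}=\pi_j'$. Otherwise obtain $\pi_{j+1}$ from $\pi_j$ by $N$ steps of $\pi\mapsto\pi_{\hat\theta^\pi}$.

**Remark 1 (Linear MDPs).** Every linear MDP [20] of rank $m$, with features continuous in $a$, satisfies Assumption 1 with $\kappa=m^2$. Choose a basis $P_1,\dots,P_m$ of maximal determinant in the closure of its set of transition laws, that is, a barycentric spanner [21]. Then $P(\cdot|s,a)=\sum_i\lambda_i(s,a)P_i$ with $|\lambda_i|\le1$. Take $\psi_i=m\lambda_i$, $\mu_i=P_i/m$ and $q=\sum_i\mu_i$.

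## IV. Theoretical Analysis

A greedy step is slow when the critic's error favors an action whose gap is comparable to that error. If the error kept the same direction as it shrank, a telescoping argument would limit how often this happens. In high dimension the direction can change at every step, and Theorem 2 exploits that freedom. The perturbation removes it: up to a constant factor, the *distribution* of the direction is the same at every scale.

### A. Convergence of P-SDEC

Let $\bar\theta\in\mathbb R^m$ be the truncation of $\theta^*$. Set $\bar Q=r+\langle\psi,\bar\theta\rangle$ and
$$\bar\Delta(s,a)=\max_{a'}\bar Q(s,a')-\bar Q(s,a).$$
Assumption 2, applied to $\pi^*$, gives $|\bar Q-Q^*|\le\zeta$ and hence $\Delta\le\bar\Delta+2\zeta$. With $\xi$ as in Algorithm 1, define the deterministic function
$$D(t)=\mathbb E_\xi\int\bar\Delta\big(s,\pi_{\bar\theta+t\xi}(s)\big)\,q(ds),\qquad t>0 .$$

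**Lemma 3 (Summability across scales).** If $t_0,\dots,t_n>0$ and $t_{j+1}\le t_j/2$, then $\sum_{j=0}^n D(t_j)/t_j\le4\kappa$.

*Proof.* Fix $s$ and $\xi$. Let $a_j=\pi_{\bar\theta+t_j\xi}(s)$ for $j\le n$, and let $a_{n+1}=\pi_{\bar\theta}(s)$. Put $\bar\Delta_j=\bar\Delta(s,a_j)$ and $u_j=\langle\psi(s,a_j),\xi\rangle$, so that $\bar\Delta_{n+1}=0$.

The action $a_j$ maximizes $-\bar\Delta(s,a)+t_j\langle\psi(s,a),\xi\rangle$. Comparing it with $a_{j+1}$ gives
$$\frac{\bar\Delta_j-\bar\Delta_{j+1}}{t_j}\le u_j-u_{j+1}.$$
Sum over $j$, using $\bar\Delta_{j+1}/t_j\le\bar\Delta_{j+1}/(2t_{j+1})$ for $j<n$:
$$\frac12\sum_{j=0}^n\frac{\bar\Delta_j}{t_j}\le u_0-u_{n+1}\le2\sum_i\|\psi_i\|_\infty|\xi_i| .$$
Integrate over $s$ and $\xi$, and use $\mathbb E|\xi_i|=1$. ∎

**Theorem 1 (Rate of P-SDEC).** Suppose Assumptions 1 and 2 hold. Let $\delta\in(0,1)$ and $B=96\kappa\Gamma^2+\log(1/\delta)$. With probability at least $1-\delta$, for all $J\ge1$,
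$$\mathcal E(\pi_J)\le\max\Big\{\Big(\frac BJ\Big)^{J}\tau_0,\ 32\Gamma^3\zeta\Big\},$$
and $\pi_J$ is obtained with at most $J+1+2BN$ policy evaluations. If the algorithm stops earlier, $\pi_J$ denotes its output.

*Proof.* **The gauge halves at every stage.** For an accepted trial this is the acceptance test. Safeguard steps are $2\zeta$-greedy, so after a rejection Lemma 2(c) and (2) give
$$\tau_{j+1}\le2\Gamma\big(\kappa\gamma^N\tau_j+2\Gamma^2\zeta+2\zeta\big)\le\frac{\tau_j}4+8\Gamma^3\zeta\le\frac{\tau_j}2,$$
where the last step uses $\tau_j>\omega$.

**Progress of a stage.** For an executed stage, put
$$X_j=\frac{4\Gamma^2}{\tau_j}\int\bar\Delta(s,\pi'_j(s))\,q(ds),\qquad Y_j=\min\{X_j,1\}.$$
Set $Y_j=0$ once the algorithm has stopped. By Lemma 2(b) and (2),
$$\tau(\pi'_j)\le\tfrac12X_j\tau_j+8\Gamma^2\zeta\le\max\{X_j\tau_j,\ \omega/2\}.$$
A trial can therefore be rejected only if $Y_j>1/2$. Whether or not it is accepted,
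$$\tau_{j+1}\le\max\{Y_j\tau_j,\ \omega\}.\tag{3}$$

**Change of measure.** Let $\mathcal F_j$ be the history before the draw in stage $j$. The perturbed weights equal $\bar\theta+\tau_j(\xi+h)$, where $h=(\hat\theta^{\pi_j}-\bar\theta)/\tau_j$ is $\mathcal F_j$-measurable. Lemma 2(a) and Assumption 2 give
$$\|h\|_1\le\frac{\mathcal E(\pi_j)+\zeta}{\tau_j}\le\frac{33}{32}.$$
The density of $\xi+h$ is thus at most $e^{33/32}<3$ times that of $\xi$. Hence
$$\mathbb E[Y_j|\mathcal F_j]\le12\Gamma^2D(\tau_j)/\tau_j .$$
Lemma 3 holds for every halving sequence, and so for the realized one. Almost surely,
$$\sum_j\mathbb E[Y_j|\mathcal F_j]\le48\kappa\Gamma^2 .$$

**Concentration.** Since $e^y\le1+2y$ on $[0,1]$, the process $\exp\sum_{j<J}(Y_j-2\mathbb E[Y_j|\mathcal F_j])$ is a supermartingale. By monotone convergence, $\mathbb E\exp\sum_{j\ge0}Y_j\le\exp(96\kappa\Gamma^2)$. Markov's inequality gives $\sum_{j\ge0}Y_j\le B$ with probability at least $1-\delta$.

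On this event there are at most $2B$ rejections, each costing $N$ further evaluations. The arithmetic–geometric mean inequality gives $\prod_{j<J}Y_j\le(B/J)^J$. Combining this with (3) and $\mathcal E(\pi_J)\le\tau_J$ completes the proof. ∎

For fixed $C,b>0$, the expression $(CK^{-b})^K$ reaches $\varepsilon$ at $K=(1/b+o(1))L(\varepsilon)$. The overhead $2BN$ does not depend on $J$, $m$ or $\zeta$. With $\zeta\le\varepsilon/(32\Gamma^3)$, P-SDEC therefore needs at most $(1+o(1))L(\varepsilon)$ evaluations.

### B. The Limit of Deterministic Methods

A deterministic scheme might try to match this rate by extrapolating earlier critics or tilting them in chosen directions. The following model covers all such schemes. It describes an action set that is accessed only through maximization.

**Definition 1 (Greedy-query method).** The method knows $\gamma$ and the form of the embedding, and is shown an initial policy. In each round it submits a finitely supported $\theta$ of its choice and is shown $\pi_\theta$. Being shown $\pi$ means receiving:

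- the maps $s\mapsto r(s,\pi(s))$ and $s\mapsto P(\cdot|s,\pi(s))$, which determine $V^\pi$ exactly;
- a gauge in $[\mathcal E(\pi),2\mathcal E(\pi)]$, whose position in this interval is chosen by the environment.

After $K$ rounds, the method outputs a policy that uses, at each state, only actions it has been shown there.

Policy iteration and P-SDEC are both of this form, with one round per evaluation. The next bound uses rewards bounded by $2$. Other values of $c_r$ follow by scaling.

**Theorem 2 (Deterministic lower bound).** Fix $d,\sigma,c_f,\gamma$ and $K\ge1$, and put
$$\rho=\frac{\gamma(1-\gamma)\min\{1,c_f^2/\sigma^2\}}{16(d+1)}\,(K+1)^{-2/d}.$$
For every deterministic greedy-query method there is a Gaussian system, with $K+2$ actions and $|r|\le2$, on which the output $\pi$ after $K$ rounds satisfies
$$V^*(s)-V^\pi(s)\ge(1-\gamma)\rho^K\qquad\text{for all }s.$$

*Proof.* Write $(GW)(x)=\mathbb E\,W(x+\sigma Z)$, and let $\ell=\min\{1,c_f/\sigma\}(K+1)^{-1/d}$. A maximal $\ell\sigma$-separated subset of the ball of radius $\min\{\sigma,c_f\}$ covers that ball at radius $\ell\sigma$. By comparing volumes, it has at least $K+1$ points. Fix a set $\mathcal X$ of $K+1$ of them.

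**The system.** Let $x_0=0$, and let $x_1,\dots,x_{K+1}$ be an ordering of $\mathcal X$, to be chosen below. Put $W_0=0$ and
$$W_j=W_{j-1}+\rho^{j-1}h_j,\qquad h_j(s)=1+\frac{1-\gamma}2\Big(1-e^{-\|s-x_j\|^2/(2d\sigma^2)}\Big).$$
Action $j\in\{0,\dots,K+1\}$ has
$$f(s,j)=x_j,\qquad r(s,j)=W_j(s)-\gamma(GW_j)(x_j).$$
Always playing $j$ then has value $W_j$. The initial policy always plays $0$.

Let $j<l$ and $H=W_l-W_j$. Since $\rho\le(1-\gamma)/4$, summing the geometric series gives $\rho^j\le H\le(2-\gamma)\rho^j$. In particular $|r|\le2$. For all $s$ and $x$ it also follows that
$$(1-\gamma)^2\rho^j\le H(s)-\gamma(GH)(x)\le2(1-\gamma)\rho^j.\tag{4}$$

At $x=x_j$, the middle expression equals $W_l(s)-r(s,j)-\gamma(GW_l)(x_j)$. So $W_l$ is the optimal value when only actions $0,\dots,l$ are allowed. In particular $V^*=W_{K+1}$, and every action $j\le K$ has gap at least $(1-\gamma)^2\rho^K$. It remains to order $\mathcal X$ so that action $K+1$ is never shown.

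**The ordering.** The features depend on $(s,a)$ only through $f(s,a)$. The critic submitted in round $j$ therefore has the form $r+g_j\circ f$. Having chosen $x_1,\dots,x_{j-1}$, let $x_j$ maximize
$$F_j=g_j-\gamma GW_{j-1}$$
over the unused points of $\mathcal X$.

For any $l>j$, a Gaussian integral gives
$$(Gh_j)(x_l)-(Gh_j)(x_j)=\frac{1-\gamma}2\Big(\frac d{d+1}\Big)^{d/2}\Big(1-e^{-\frac{\|x_l-x_j\|^2}{2(d+1)\sigma^2}}\Big)>\frac{(1-\gamma)\ell^2}{8(d+1)}=\frac{2\rho}\gamma .$$
Here we used $(d/(d+1))^{d/2}>3/5$ and $1-e^{-u}\ge7u/8$ on $[0,1/4]$.

At any state $s$, with $H=W_l-W_j$, the critic's score for action $l$ minus its score for action $j$ is
$$\big[H(s)-\gamma(GH)(x_l)\big]+\big[F_j(x_l)-F_j(x_j)\big]-\gamma\rho^{j-1}\big[(Gh_j)(x_l)-(Gh_j)(x_j)\big].$$
The first bracket is at most $2\rho^j$ by (4). The second is nonpositive, and the subtracted term exceeds $2\rho^j$. The difference is therefore negative, however the remaining points are ordered.

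Break ties by smallest index. The greedy policy $\pi$ of round $j$ then uses only actions $0,\dots,j$, and is determined by the choices already made. The same is true of the number
$$\tau=2\rho^j+\int(W_j-V^\pi)\,dq .$$
It is a valid gauge because $V^\pi\le W_j$ and $\rho^j\le V^*-W_j\le2\rho^j$. The case $j=0$ supplies the initial gauge.

All $K$ answers are thus consistent with the final system, and none shows action $K+1$. ∎

The proof places no restriction on $g_j$, so richer features of $f(s,a)$ do not help. Every deterministic method needs at least $(d/2-o(1))L(\varepsilon)$ rounds, which exceeds the cost of P-SDEC as soon as $d\ge3$. The next theorem shows that this bound is nearly attained.

**Theorem 3 (Unperturbed updates).** In a Gaussian system, suppose each $\pi_{k+1}$ is $z$-greedy for $\pi_k$. With $\kappa$ as in Lemma 1, for all $K\ge1$,
$$\mathcal E(\pi_K)\le\Big(\frac{2^{14}\kappa\Gamma^2}{K^{2/(d+1)}}\Big)^{K}\mathcal E(\pi_0)+9\kappa\Gamma^2z .$$

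The proof is in Appendix C. Taking $z=0$ shows that the best deterministic coefficient of $L(\varepsilon)$ lies between $d/2$ and $(d+1)/2$.

**Remark 2 (The NPG update of SDEC).** Theorem 3 also covers the update of [1] with growing step sizes. Let $\mathcal A$ be finite, let $\pi_0$ be uniform, and let $\pi_{k+1}\propto\pi_k\exp(\eta^{k+1}\hat Q^{\pi_k})$ with $\eta>1$. Put $M=\zeta+c_r/(1-\gamma)$. Then $\pi_{k+1}\propto\exp(\eta^{k+1}(\hat Q^{\pi_k}+u))$ for some $u$ with $|u|\le M/(\eta-1)$. A softmax at inverse temperature $\beta$ loses at most $\beta^{-1}\log|\mathcal A|$ against the maximum. Hence Theorem 3 applies with
$$z=2\zeta+\frac{2M+\log|\mathcal A|}{\eta-1}.$$
Softmax updates are not greedy queries, so Theorem 2 makes no claim about them.

### C. Optimality among Randomized Methods

**Theorem 4 (Randomized lower bound).** Let $K\ge3$ and $\rho=\gamma/(256K\log K)$. For every randomized greedy-query method there is a two-state MDP, with $|r|\le2$ and satisfying Assumption 1 with $\kappa=4$, on which the output after $K$ rounds satisfies
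$$\mathcal E(\pi)\ge\tfrac12\rho^{K(1+1/\log K)}$$
with probability at least $3/4$.

*Proof.* **A random instance.** The states are $0$ and $1$. Take $\psi_i=2P(i|s,a)$, $\mu_i=\delta_i/2$ and $q$ uniform. State $0$ is absorbing with reward zero. Put $n=2K$, $w_0=0$ and
$$w_{j+1}=w_j+U_j\rho^j,$$
where the $U_j$ are independent and uniform on $[1,3/2]$. For $j<l\le n$ we have $\rho^j\le w_l-w_j\le2\rho^j$.

In state $1$ there are two actions at each level $j\in\{0,\dots,n\}$. They remain in state $1$ with probability $p=\frac12\pm\frac{n-j}{2n}$ and pay $(1-\gamma p)w_j$, so both have value $w_j$. A policy of level $j<n$ has error $(w_n-w_j)/2\in[\rho^j/2,\rho^j]$, and we report the gauge $\rho^j$. At level $n$ the gauge is zero. The initial policy has level $0$.

**What a query reveals.** Up to an additive constant, a submitted critic scores an action in state $1$ by $r+\gamma pw$ for some $w\in\mathbb R$. With $\lambda=\gamma/(2n)$, the better action of level $j$ scores
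$$F_j(w)=w_j+\tfrac\gamma2(w-w_j)+(n-j)\lambda|w-w_j| .$$
For $l>j$, the triangle inequality and $(n-l)\lambda\le\gamma/2$ give
$$F_j(w)-F_l(w)\ge\lambda|w-w_j|-(w_l-w_j).$$

Let $\Lambda(w)$ be the first $j$ with $|w-w_j|>2\rho^j/\lambda$, or $n$ if there is none. The greedy action has level at most $\Lambda(w)$, and the answer is determined by $w_0,\dots,w_{\Lambda(w)}$. We reveal all these numbers to the method.

**Counting levels.** Let $J_t$ be the largest index revealed in $t$ rounds, with $J_0=0$. Condition on the method's random seed and on a history with $J_{t-1}=J$. That history depends only on $w_0,\dots,w_J$, so $U_J,U_{J+1},\dots$ remain independent and uniform.

For $i\ge1$, the event $J_t\ge J+1+i$ requires $|w-w_j|\le2\rho^j/\lambda$ for each $j=J+1,\dots,J+i$. Given its predecessors, $w_j$ is uniform on an interval of length $\rho^{j-1}/2$. Each requirement therefore has conditional probability at most
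$$\beta=\frac{8\rho}\lambda=\frac1{8\log K}.$$
It follows that $\mathbb E(J_t-J_{t-1}-1)^+\le\beta/(1-\beta)\le2\beta$. By Markov's inequality, $J_K\le K+K/\log K<n$ with probability at least $3/4$.

Any mixture of the actions shown has value at most $w_{J_K}$ in state $1$. On this event its error is at least $\rho^{J_K}/2$. Averaging over the $U_j$ yields a fixed instance with the stated property. ∎

Theorems 1 and 4 identify the randomized complexity under Assumption 1, for each fixed $\kappa\ge4$ and $\gamma$, as $(1+o(1))L(\varepsilon)$. The instance in Theorem 4 is not a Gaussian system, and we do not claim that the constant $1$ is optimal within that subclass.

## V. Conclusion

A spectral dynamics embedding provides coordinates in which a critic can be usefully randomized. Laplace noise in those coordinates gives the error $K^{-(1-o(1))K}$ in every state dimension, and this exponent is optimal among greedy-query methods over summable embeddings. For deterministic greedy-query methods on Gaussian systems, the best exponent lies between $2/(d+1)$ and $2/d$. Two questions remain open: the exact deterministic exponent, and whether the Gaussian structure allows a randomized exponent above $1$.

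## Appendix

### A. Detailed Proof for Lemma 1

Rescale so that $\sigma=1$. Put $y=f(s,a)/(1-\alpha^2)$, and let
$$k_\alpha(x,x')=e^{-(1-\alpha^2)\|x-x'\|^2/2},\qquad g_\alpha(f)=e^{\alpha^2\|f\|^2/(2(1-\alpha^2))}.$$
Completing the square gives the factorization of [1]:
$$P(s'|s,a)=\alpha^{-d}g_\alpha(f(s,a))\,k_\alpha(y,s')\,p_\alpha(s').$$

Let $h_n$, $n\in\mathbb N_0^d$, be the orthonormal Hermite functions on $\mathbb R^d$. They satisfy $|h_n|\le\pi^{-d/4}\le1$ [23]. For $0<b<1$, Mehler's formula states that
$$\sum_nb^{|n|}h_n(u)h_n(v)=\big(\pi(1-b^2)\big)^{-d/2}\exp\Big(\frac{4b\,u\cdot v-(1+b^2)(\|u\|^2+\|v\|^2)}{2(1-b^2)}\Big).$$
Choose $b\in(0,1)$ and $\beta>0$ with
$$b+\frac1b=\frac{2-\alpha^2}{1-\alpha^2},\qquad \frac{2b\beta^2}{1-b^2}=1-\alpha^2 .$$
Matching exponents gives, for a constant $c_1>0$,
$$\sqrt{p_\alpha(y)}\,k_\alpha(y,s')\sqrt{p_\alpha(s')}=c_1\sum_nb^{|n|}h_n(\beta y)h_n(\beta s').$$
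After division by the square roots, this is the Mercer expansion of $k_\alpha$ in $L^2(p_\alpha)$.

The density of $q$ is proportional to $\sqrt{p_\alpha}$. Hence $P=\sum_n\psi_n\mu_n$ with
$$\mu_n(ds')=(1-\sqrt b)^d\,b^{|n|/2}h_n(\beta s')\,q(ds'),\qquad \psi_n=c_2\,b^{|n|/2}\,\frac{g_\alpha(f)\,h_n(\beta y)}{\sqrt{p_\alpha(y)}},$$
for a constant $c_2$. Since $\sum_nb^{|n|/2}=(1-\sqrt b)^{-d}$, we have $\sum_n|\mu_n|\le q$. Since $f$ is bounded, $\sum_n\|\psi_n\|_\infty<\infty$.

Order the indices by $|n|$. At most $(t+1)^d$ of them have $|n|\le t$, and
$$\sum_{|n|>t}b^{|n|/2}\le b^{t/4}(1-b^{1/4})^{-d}.$$
This proves item 1.

The variance of $q$ exceeds that of the noise. So $p(x,s')$ and its first two $x$-derivatives are bounded by a polynomial times a decaying Gaussian in $s'$, uniformly over $\|x\|\le1$. Enlarging $\kappa$ proves item 2. ∎

### B. Detailed Proof for Lemma 2

Write $e^\pi=V^*-V^\pi\ge0$. Part (a) follows from $\sum_i|\int e^\pi d\mu_i|\le\int e^\pi dq$.

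Assumption 1 gives $P(\cdot|s,a)\le\kappa q$. For $u\ge0$, any policy $\pi$ and any $n\ge1$, it follows that
$$(P^\pi)^nu\le\kappa\int u\,dq,\qquad \int(I-\gamma P^\pi)^{-1}u\,dq\le\Gamma\int u\,dq.\tag{5}$$

For (b), apply (5) to the identity $e^\pi=\Delta^\pi+\gamma P^\pi e^\pi$ and to the inequality $e^\pi\le(TV^\pi-V^\pi)+\gamma P^{\pi^*}e^\pi$. The remaining inequality follows from $TV^\pi\le V^*$.

For (c), let $\pi'$ be $z$-greedy for $\pi$. Then $T^{\pi'}V^\pi\ge V^\pi-z$, so $V^{\pi'}\ge V^\pi-z/(1-\gamma)$. Therefore
$$V^{\pi'}\ge T^{\pi'}V^\pi-\frac{\gamma z}{1-\gamma}\ge T^{\pi^*}V^\pi-\frac z{1-\gamma}.$$
This says that $e^{\pi'}\le\gamma P^{\pi^*}e^\pi+z/(1-\gamma)$. Iterate and apply (5). ∎

### C. Detailed Proof for Theorem 3

Throughout, $\nu=(d+1)/2$. We first prove a geometric lemma.

**Lemma 4.** Let $x_1,\dots,x_{n+1}$ and $v_1,\dots,v_n$ lie in the unit ball of $\mathbb R^d$, and let $\delta_j>0$. Suppose that
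$$v_j\cdot(x_l-x_j)+\tfrac12\|x_l-x_j\|^2\ge\delta_j\qquad\text{whenever }j<l .$$
Then $\sum_j\delta_j^{\,\nu}\le3\cdot72^\nu$.

*Proof.* Let $\mathsf v_d$ be the volume of the unit ball, with $\mathsf v_0=1$. Put
$$R_j(y)=\min_{l\ge j}\|y-x_l\|,\qquad \Phi_j=\int_{\|y\|\le3}R_j(y)\,dy .$$
The functions $R_j$ increase with $j$, and $\Phi_{n+1}-\Phi_1\le2\cdot3^d\mathsf v_d$.

Fix $j$ and let $\eta_j=\sqrt{\delta_j/8}$. The hypothesis forces $\delta_j\le4$, so $\eta_j\le1$. Consider the set
$$\Omega_j=\{x_j-tv_j+w:\ \tfrac14\le t\le\tfrac12,\ \|w\|\le\eta_j\},$$
which lies in the ball of radius $3$. For $y\in\Omega_j$, $l>j$ and $u=x_l-x_j$,
$$\begin{aligned}\|y-x_l\|^2-\|y-x_j\|^2&=\|u\|^2+2t\,v_j\cdot u-2w\cdot u\\&\ge\tfrac12\delta_j+\tfrac12\|u\|^2-2\eta_j\|u\|\ \ge\ 2\eta_j^2 .\end{aligned}$$
The distance $a=\|y-x_j\|$ is at most $\|v_j\|/2+\eta_j$. Therefore
$$R_{j+1}(y)-R_j(y)\ge\sqrt{a^2+2\eta_j^2}-a\ge\frac{2\eta_j^2}{\|v_j\|+4\eta_j}.$$

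Since $\mathsf v_d\le2\mathsf v_{d-1}$, the volume of $\Omega_j$ satisfies
$$\tfrac14\mathsf v_{d-1}\eta_j^{d-1}\|v_j\|+\mathsf v_d\eta_j^d\ \ge\ \tfrac18\mathsf v_d\eta_j^{d-1}(\|v_j\|+4\eta_j).$$
Thus $\Phi_{j+1}-\Phi_j\ge\mathsf v_d\eta_j^{d+1}/4$. Summing gives $\sum_j\eta_j^{d+1}\le8\cdot3^d$, that is, $\sum_j\delta_j^{\,\nu}\le\frac83\cdot72^\nu$. ∎

*Proof of Theorem 3.* Write $\mathcal E_k=\mathcal E(\pi_k)$. If $\mathcal E_k\le8\Gamma^2z$ for some $k\le K$, then Lemma 2(c) gives $\mathcal E_K\le9\kappa\Gamma^2z$. So assume $\mathcal E_k>8\Gamma^2z$ for all $k\le K$. Lemma 2(c) then gives
$$\mathcal E_l\le2\kappa\gamma^{l-k}\mathcal E_k\qquad(k\le l\le K).\tag{6}$$

**One state.** Fix $s$, and for each $k<K$ draw $a_k\sim\pi_{k+1}(\cdot|s)$. Put
$$x_k=f(s,a_k)/c_f,\qquad \Delta_k=\Delta(s,a_k),\qquad z_k=\max_aQ^{\pi_k}(s,a)-Q^{\pi_k}(s,a_k).$$
Then $z_k\ge0$ and $\mathbb Ez_k\le z$. For an action $a$ with $x=f(s,a)/c_f$,
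$$Q^{\pi_k}(s,a)=V^*(s)-\Delta(s,a)-g_k(x),\qquad g_k(x)=\gamma\int e^{\pi_k}\,p(x,\cdot)\,dq .$$
By Lemma 1, the gradient and Hessian of $g_k$ have norm at most $\kappa\mathcal E_k$. With $v_k=\nabla g_k(x_k)/(\kappa\mathcal E_k)$, Taylor's theorem gives
$$\Delta_k-\Delta(s,a)-z_k\le g_k(x)-g_k(x_k)\le\kappa\mathcal E_k\Big[v_k\cdot(x-x_k)+\tfrac12\|x-x_k\|^2\Big].\tag{7}$$

Call $k$ *active* if $\Delta_k>4z_k$. Set $\delta_k=\Delta_k/(4\kappa\mathcal E_k)$ for active $k$, and $\delta_k=0$ otherwise. If $k$ is active and $\Delta(s,a)\le\Delta_k/2$, the bracket in (7) is at least $\delta_k$.

**Grouping by gap.** Partition the active indices according to the value of $\lfloor\log_2\Delta_k\rfloor$. Represent each class by its last index $l$. By (6), each member $k$ of that class has $\delta_k\le4\kappa\gamma^{l-k}\delta_l$. The class therefore contributes at most $(4\Gamma\delta_l)^\nu$ to $\sum_k\delta_k^{\,\nu}$.

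List the representatives of the even classes in order of decreasing gap, and append an optimal action. Each gap in this list is at most half of the preceding one, so Lemma 4 applies. The same holds for the odd classes. Hence, for every state and every draw,
$$\sum_{k<K}\delta_k^{\,\nu}\le6(288\,\Gamma)^\nu\le(1728\,\Gamma)^\nu .\tag{8}$$

**Averaging over states.** By Lemma 2(b),
$$\mathcal E_{k+1}\le4\Gamma z+4\kappa\Gamma\,\mathcal E_k\int\mathbb E\delta_k\,dq .$$
The first term is at most $\mathcal E_{k+1}/2$, so $\mathcal E_{k+1}/\mathcal E_k\le8\kappa\Gamma\int\mathbb E\delta_k\,dq$. Since $\nu\ge1$, Jensen's inequality and (8) give
$$\sum_{k<K}\Big(\frac{\mathcal E_{k+1}}{\mathcal E_k}\Big)^{\nu}\le(2^{14}\kappa\Gamma^2)^\nu .$$
The arithmetic–geometric mean inequality now yields $\mathcal E_K/\mathcal E_0\le(2^{14}\kappa\Gamma^2K^{-1/\nu})^K$. ∎
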